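# A Short Proof of the LIBRA Improvement Guarantee, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Cao, Gao, Keyvanshokooh and Ma (2026) states that LIBRA, a bandit algorithm advised by an $\eta$-suboptimal large language model (LLM), has regret $\tilde O(\min\{\eta T,d\sqrt{KT}\})$. We show that this theorem is false as stated: on a two-dimensional instance, LIBRA queries the LLM in every round and has regret exactly $\eta T$. We then add one condition to the query rule and prove the claimed regret bound, with its original constants. The proof takes about a page and uses only elementary facts and Ville's inequality. It assumes three normalizations that the original argument also uses, and we show that none can be dropped. A single sum-of-squares inequality yields the regret bound, the claimed $O(\log^2T)$ bound on queries, and the guarantee for the unmodified LLM-free algorithm GLRB.

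## 1. Introduction

A treatment plan often combines a drug with a *recourse*, that is, a small change to features the patient controls, such as diet. A bandit algorithm can learn both from outcomes, but its early decisions are poorly informed. An LLM may give good advice immediately, but its errors persist. LIBRA (Cao et al. 2026, henceforth CGKM) follows the LLM whenever the confidence interval of the bandit's own proposal is wider than a threshold $\Delta$.

The main result of CGKM is the *improvement guarantee* (Theorem 5 of the January 2026 version, to which we refer throughout). If every recommendation is within $\eta$ of optimal, it asserts that with probability at least $1-\delta$,

$$\mathsf{Regret}(T)\le \kappa\min\{\Delta T,\,B\},\qquad \kappa:=\max\{1,\eta/\Delta\}. \tag{1}$$

Here $B=\tilde O(d\sqrt{KT})$, defined in (3), is their bound for the bandit alone, with $d$ features, $K$ treatments and horizon $T$.

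Their proof sums the confidence widths of the decisions that the bandit *proposes*. However, the potential argument it invokes controls only the decisions that are *implemented*, and the two can differ whenever the LLM is queried. Our research question is therefore *when (1) is true, and how simply it can then be proved.*

### 1.1. Main Contributions and Results

1. **Counterexample.** The theorem cannot be proved as stated. Proposition 1 refutes both (1) and the LLM-effort guarantee (CGKM, Theorem 4) for LIBRA.

2. **Corrected Guarantees with the Original Constants.** We cap the number of queries whose answer already has a narrow confidence interval. The resulting algorithm satisfies both guarantees (Theorems 2 and 3). So does LIBRA itself on runs that respect the cap.

3. **A Shorter, Self-Contained Proof.** CGKM invert an integrated Hessian, import a self-normalized bound and the elliptical potential lemma, and then sum arm by arm, separately for regret and for queries. We replace the Hessian by one inner product and the remaining bookkeeping by one determinant, and we import neither result. The same argument proves their GLRB bound (Theorem 1).

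4. **Necessity of the Changes.** No algorithm satisfies both (1) and the warm-start guarantee (CGKM, Theorem 3) in every round, and none satisfies (1) at all horizons simultaneously (Proposition 2). Our normalizations are also needed (Proposition 3).

We do not treat CGKM's minimax lower bounds, optimization routines or non-compliance results.

### 1.2. Literature Review

Our argument draws on two streams of work.

**Contextual Bandits.** The tools are classical, and the simplification lies in their arrangement. The Gaussian mixture in Lemma 1 is the argument of Abbasi-Yadkori et al. (2011), following de la Peña et al. (2004). Using a lower bound on the slope of the link goes back to Filippi et al. (2010); see also Li et al. (2017). Bounding squared regrets by a determinant is the method of Dani et al. (2008), and Lemma 2 is a form of the elliptical potential lemma. Counting wide intervals with a determinant appears in Lattimore and Szepesvári (2020, Exercise 19.3) and Kim et al. (2022). For GLRB alone, our proof is a modest streamlining of this standard analysis.

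**Bandits with Advice.** The closest earlier algorithm is HR-Bandit (Cao et al. 2024). It accepts advice only when the advice's confidence width is at least a fixed fraction of the proposal's. LIBRA has no such test, and our cap borrows the idea of inspecting that width. Comparing the total cost of advice with the bandit's regret bound is the Switch rule of Cutkosky et al. (2022). Such a rule would also attain (1), but it would ignore the LLM entirely at long horizons. Proposition 2 is an elementary case of the tension between protecting a baseline and exploring (Lattimore 2015, Wu et al. 2016).

## 2. Generalized Linear Recourse Bandit Algorithm

In this section, we recall the model and the GLRB algorithm, and state the two lemmas behind all our upper bounds. Proofs are in Appendix A.

### 2.1. Recourse Bandit Problem

**Generalized Linear Model.** In round $t$, a context $(x_{t,I},x_{t,M})\in\mathbb R^d$ arrives, with an immutable and a mutable part. The learner implements an arm $a_t\in\{1,\dots,K\}$ and a feature vector

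$$z_t\in\mathcal Z_t:=\{(x_{t,I},y):\|y-x_{t,M}\|\le\gamma\}.$$

It observes $r_t=\mu(z_t^\top\theta^\star_{a_t})+\xi_t$, where the link satisfies $0<c\le\mu'\le L$. Given the history $\mathcal F_t$, which includes $(z_t,a_t)$, the noise satisfies $\mathbb E[e^{s\xi_t}\mid\mathcal F_t]\le e^{s^2\sigma^2/2}$ for all real $s$. As in CGKM, $\|\theta_a^\star\|_2\le\beta_\Theta$, feasible vectors have $\|z\|_2\le\beta_{\mathcal X}$, and $\beta_\Theta\beta_{\mathcal X}\le1$.

**Recourse Regret.** We measure regret in mean rewards:

$$g_t:=\max_{a,\ z\in\mathcal Z_t}\mu(z^\top\theta_a^\star)-\mu(z_t^\top\theta^\star_{a_t}),\qquad \mathsf{Regret}(T):=\sum_{t=1}^Tg_t.$$

This is the quantity that CGKM's high-probability arguments bound. Their definition also takes an expectation, and Proposition 1 refutes (1) under either reading.

### 2.2. The GLRB Algorithm

Fix $\lambda>0$ and $\delta\in(0,1)$. Let $\mathcal I_{t,a}=\{s<t:a_s=a\}$, let $n_{t,a}=|\mathcal I_{t,a}|$, and let $V_{t,a}=\lambda I+\sum_{s\in\mathcal I_{t,a}}z_sz_s^\top$. Write $\|v\|_V^2=v^\top Vv$. The regularized maximum likelihood estimate $\hat\theta_{t,a}$ is the unique solution of

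$$\sum_{s\in\mathcal I_{t,a}}\big(\mu(z_s^\top\hat\theta_{t,a})-r_s\big)z_s+\lambda\hat\theta_{t,a}=0. \tag{2}$$

The uncertainty set is $\Theta_{t,a}=\{\theta:\|\theta-\hat\theta_{t,a}\|_{V_{t,a}}\le\rho_{t,a}\}$, where

$$\rho_{t,a}=\frac1c\left(\sigma\sqrt{d\log\Big(1+\frac{\beta_{\mathcal X}^2n_{t,a}}{\lambda}\Big)+d\log\frac K\delta}+\sqrt\lambda\,\beta_\Theta\right).$$

Let $\rho_T$ be the same expression with $T$ in place of $n_{t,a}$. The *width* of a pair $(z,a)$ is $\mathsf{CI}_t(z,a)=2L\rho_{t,a}\|z\|_{V_{t,a}^{-1}}$.

The bandit's *proposal* $(z_t^B,a_t^B)$ maximizes the optimistic value $\max_{\theta\in\Theta_{t,a}}z^\top\theta$ over all arms $a$ and all $z\in\mathcal Z_t$. As in CGKM's analysis, the maximization is exact. GLRB always implements the proposal.

**Assumption 1 (Normalizations).** $c\le1$, $d\ge2$, and $\rho_T\ge1$.

CGKM use the first implicitly to bound the Hessian below by $cV_{t,a}$, and the second to replace $2\log(K/\delta)$ by $d\log(K/\delta)$. They assert the third in the proof of their Theorem 2.

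Our proofs also cover all other parameter values after three substitutions. In the radius, replace $c$ by $\min\{c,1\}$ and $d\log(K/\delta)$ by $\max\{d,2\}\log(K/\delta)$. In (3) below, replace $\rho_T$ by $\max\{\rho_T,1\}$. Assumption 1 is in force in Sections 2.3 and 3.2.

### 2.3. Theoretical Performance Guarantees for the GLRB Algorithm

Define

$$R=2L\rho_T,\qquad G=2R^2dK\log\Big(1+\frac{\beta_{\mathcal X}^2T}{\lambda dK}\Big),\qquad B=R\sqrt{2dKT\log\Big(1+\frac{\beta_{\mathcal X}^2T}{\lambda d}\Big)}. \tag{3}$$

Note that $\sqrt{GT}\le B$. Both lemmas below hold for any rule that implements feasible pairs.

**Lemma 1 (Coverage).** *The event $\mathcal E=\{\theta_a^\star\in\Theta_{t,a}\text{ for all }t,a\}$ has probability at least $1-\delta$.*

**Lemma 2 (Sum of Squared Widths).** *Let $W_t=\min\{\mathsf{CI}_t(z_t,a_t),R\}$. On every run, $\sum_{t=1}^TW_t^2\le\frac34G$.*

Optimism bounds the regret of an implemented proposal by $W_t$. This gives CGKM's Theorem 2.

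**Theorem 1 (Recourse Regret of GLRB).** *On $\mathcal E$, GLRB satisfies $\mathsf{Regret}(T)\le\sqrt{3GT/4}\le B$.*

Lemma 2 uses only three quarters of $G$. The remaining quarter will pay for uninformative advice.

## 3. LIBRA with a Cap on Stale Queries

In this section, we correct LIBRA, establish its guarantees, and show why a correction is needed. Proofs are in Appendix B.

**Motivation.** When queried, the LLM returns a feasible pair, which is implemented. The LLM is *$\eta$-suboptimal* if $g_t\le\eta$ in every such round. Call a query *stale* if the returned pair has width at most $\Delta$. A query that is not stale has regret at most $\kappa$ times its own width, so Lemma 2 accounts for it. Only stale queries need to be limited.

### 3.1. The Capped-LIBRA Algorithm

Let $N=G/\Delta^2$. This is exactly the quantity $N_{\mathrm{LLM}}(T,\Delta)=O(\log^2T)$ in CGKM's effort guarantee.

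> **Algorithm 1 (Capped-LIBRA).** For $t=1,\dots,T$:
>
> 1. Observe the context and compute the proposal $(z_t^B,a_t^B)$.
> 2. Query the LLM and implement its answer if both conditions hold:
>    - (a) $\mathsf{CI}_t(z_t^B,a_t^B)>\Delta$;
>    - (b) $T\le N$, or fewer than $\lfloor N/4\rfloor$ earlier queries were stale.
> 3. Otherwise, implement the proposal.
> 4. Observe $r_t$ and update the implemented arm.

Deleting (b) gives LIBRA. The cap needs no new input, and in particular no knowledge of $\eta$.

### 3.2. Theoretical Performance Guarantees

Call a run *regular* if $T\le N$ or it contains at most $N/4$ stale queries. Every run of Capped-LIBRA is regular.

**Theorem 2 (Improvement Guarantee).** *Suppose the LLM is $\eta$-suboptimal. On $\mathcal E$, every regular run of LIBRA or Capped-LIBRA satisfies*

$$\sum_{t=1}^Tg_t^2\le\kappa^2\min\{\Delta^2T,\ G\} \tag{4}$$

*and hence (1). In particular, with probability at least $1-\delta$, Capped-LIBRA satisfies*

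$$\mathsf{Regret}(T)\le\max\Big\{1,\frac\eta\Delta\Big\}\min\left\{\Delta T,\ 2L\rho_T\sqrt{2dKT\log\Big(1+\frac{\beta_{\mathcal X}^2T}{\lambda d}\Big)}\right\}.$$

Take $\Delta=\Theta(\eta)$ and $\lambda=\Theta(\sigma^2d/\beta_\Theta^2)$. Then $\rho_T=\tilde O(\sigma\sqrt d/c)$, so for fixed $L,c,\sigma$ the bound is $\tilde O(\min\{\eta T,d\sqrt{KT}\})$.

Lemma 2 also counts the queries, which gives a bound that does not involve $\eta$.

**Theorem 3 (LLM-Effort and Robustness Guarantees).** *Suppose $\Delta\le R$, and let the LLM return arbitrary feasible pairs. Every regular run of LIBRA or Capped-LIBRA has at most $N$ queries. On $\mathcal E$, it also satisfies $\mathsf{Regret}(T)\le B+2LN$.*

CGKM's proof of the effort guarantee likewise uses $\Delta\le R$.

### 3.3. Lower Bounds on Recourse Regret

For $\eta\in[0,1/2]$, define two instances $P_+$ and $P_-$ as follows.

- There are $K=2$ arms and $d=2$ features, the second of which is mutable.
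- The context is always $(1,0)$ and $\gamma=1$, so $\mathcal Z_t=\{(1,u):|u|\le1\}$.
- The link is the identity, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$.
- On $P_\pm$, both arms have parameter $(0,\pm\eta)$. We take $\beta_\Theta=1/2$ and $\beta_{\mathcal X}=2$.
- The LLM always recommends arm 1 with $u=0$.

The recourse $u$ has regret $\eta(1\mp u)$ on $P_\pm$, so this LLM is $\eta$-suboptimal.

**Proposition 1 (Linear Regret of LIBRA).** *For every $\Delta\in(0,1]$ and all $\lambda,\sigma,\delta,T$, every run of LIBRA on $P_\pm$ has $T$ queries and regret $\eta T$.*

Since $B$ and $N$ are $o(T)$, CGKM's Theorems 4 and 5 both fail for large $T$, even with the recommended tuning. For example, take $\eta=\Delta=1/2$, $\sigma=1$, $\lambda=\sigma^2d/\beta_\Theta^2=8$, $\delta=0.05$ and $T=10^6$. Assumption 1 holds, and the values are:

| | Claimed upper bound | Actual value |
|---|---|---|
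| Regret | less than $1.5\times10^5$ | $5\times10^5$ |
| Queries | less than $8\times10^4$ | $10^6$ |

The next result explains why a correction must eventually override the advice, and why it must use the horizon.

**Proposition 2 (Cost of a Permanent Warm Start).** *Let $\eta>0$. Suppose an algorithm satisfies, on each of $P_+$ and $P_-$ with probability at least $1-\delta$,*

$$\mathsf{Regret}(t)\le\eta t\quad\text{for all }t\le T.$$

*Then on each instance, $\mathsf{Regret}(T)=\eta T$ with probability at least $1-2\delta$.*

When $\Delta=\eta$, the hypothesis follows from CGKM's warm-start guarantee, which gives $g_t\le\eta$ in every round. It also follows if (1) holds at all horizons simultaneously. For $\delta<1/3$ and large $T$, the conclusion contradicts (1).

**Proposition 3 (Necessity of the Normalizations).** *If any one condition of Assumption 1 is dropped, there is an instance on which GLRB has $\mathsf{Regret}(T)>B$ with probability greater than $\delta$.*

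For sufficiently large $\Delta$, LIBRA and Capped-LIBRA coincide with GLRB and $\kappa=1$. These conditions are therefore needed for (1) as well.

## 4. Conclusion and Future Work

LIBRA fails because following advice need not resolve the uncertainty that triggered the query. Capping stale queries restores the claimed regret and effort bounds, and both then follow from one determinant inequality. A natural next step is to identify models of LLM behavior under which the original algorithm's runs are regular with high probability.

## Appendix A. Proofs in Section 2

We use Ville's inequality (Ville 1939): a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\mathbb P(\sup_tM_t\ge y)\le\mathbb E[M_1]/y$ for every $y>0$.

### A.1. Proof of Lemma 1

**Step 1: The noise.** Let $S_{t,a}=\sum_{s\in\mathcal I_{t,a}}\xi_sz_s$. If $\sigma=0$, then $S_{t,a}=0$ and (5) below is trivial, so assume $\sigma>0$. For fixed $v\in\mathbb R^d$, the noise assumption makes

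$$\exp\Big(\tfrac1\sigma v^\top S_{t,a}-\tfrac12\sum_{s\in\mathcal I_{t,a}}(v^\top z_s)^2\Big)$$

a supermartingale in $t$ that starts at 1. Its average over $v\sim\mathcal N(0,I/\lambda)$ is therefore one too. By completing the square, this average equals

$$M_{t,a}=\det(V_{t,a}/\lambda)^{-1/2}\exp\Big(\|S_{t,a}\|^2_{V_{t,a}^{-1}}\big/(2\sigma^2)\Big).$$

Apply Ville's inequality to $\sum_aM_{t,a}$. With probability at least $1-\delta$, we have $M_{t,a}\le K/\delta$ for all $t,a$. Since $V_{t,a}\preceq(\lambda+\beta_{\mathcal X}^2n_{t,a})I$ and $2\le d$, taking logarithms gives

$$\|S_{t,a}\|^2_{V_{t,a}^{-1}}\le\sigma^2\Big(d\log\Big(1+\frac{\beta_{\mathcal X}^2n_{t,a}}\lambda\Big)+d\log\frac K\delta\Big). \tag{5}$$

**Step 2: The estimate.** Drop the indices $t,a$, and let $e=\hat\theta-\theta^\star$. Then

$$c\|e\|_V^2\le\sum_s\big(\mu(z_s^\top\hat\theta)-\mu(z_s^\top\theta^\star)\big)z_s^\top e+\lambda\|e\|_2^2=e^\top(S-\lambda\theta^\star)\le\|e\|_V\big(\|S\|_{V^{-1}}+\sqrt\lambda\,\beta_\Theta\big).$$

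The first inequality uses $\mu'\ge c$ and $c\le1$. The equality is the inner product of (2) with $e$. The last inequality is Cauchy–Schwarz, together with $\sqrt\lambda\|e\|_2\le\|e\|_V$. Now (5) gives $\|e\|_V\le\rho_{t,a}$. **Q.E.D.**

### A.2. Proof of Lemma 2

Let $D_t=\prod_a\det(V_{t,a}/\lambda)$, so that $D_1=1$. Round $t$ adds $z_tz_t^\top$ to one matrix. Since $1+y\ge2^y$ on $[0,1]$,

$$D_{t+1}/D_t=1+\|z_t\|^2_{V_{t,a_t}^{-1}}\ge1+W_t^2/R^2\ge2^{W_t^2/R^2}.$$

Moreover, $D_{T+1}$ is a product of $dK$ positive eigenvalues whose sum is at most $dK+\beta_{\mathcal X}^2T/\lambda$. The arithmetic–geometric mean inequality and $\log2>2/3$ give

$$\sum_{t=1}^TW_t^2\le\frac{R^2\log D_{T+1}}{\log2}\le\frac{R^2dK}{\log2}\log\Big(1+\frac{\beta_{\mathcal X}^2T}{\lambda dK}\Big)=\frac G{2\log2}\le\frac34G.$$

**Q.E.D.**

### A.3. Proof of Theorem 1

Every feasible pair satisfies

$$g_t\le2L\beta_\Theta\beta_{\mathcal X}\le2L\le R. \tag{6}$$

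Suppose the proposal is implemented in round $t$, and let $\tilde\theta\in\Theta_{t,a_t}$ attain its optimistic value. On $\mathcal E$, the optimal mean reward is at most $\mu(z_t^\top\tilde\theta)$, and $\|\tilde\theta-\theta^\star_{a_t}\|_{V_{t,a_t}}\le2\rho_{t,a_t}$. Hence $g_t\le L|z_t^\top(\tilde\theta-\theta^\star_{a_t})|\le\mathsf{CI}_t(z_t,a_t)$. Combining this with (6), whatever was done in earlier rounds,

$$g_t\le W_t\quad\text{on }\mathcal E,\text{ whenever the proposal is implemented.} \tag{7}$$

For GLRB this covers every round. By Cauchy–Schwarz and Lemma 2, $\sum_tg_t\le\sum_tW_t\le\sqrt{3GT/4}$. **Q.E.D.**

## Appendix B. Proofs in Section 3

### B.1. Proof of Theorem 2

We work on $\mathcal E$, and note that $\kappa\Delta=\max\{\Delta,\eta\}$.

**Case 1: $T\le N$, that is, $\Delta^2T\le G$.** The cap blocks no query. A query round has $g_t\le\eta$. In any other round the proposal has width at most $\Delta$, so $g_t\le\Delta$ by (7). Thus $\sum_tg_t^2\le\kappa^2\Delta^2T$.

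**Case 2: $T>N$.** A round without a query has $g_t\le W_t$ by (7). A query that is not stale has $g_t\le\kappa\Delta\le\kappa\,\mathsf{CI}_t(z_t,a_t)$, so $g_t\le\kappa W_t$ by (6). Each of the at most $N/4$ stale queries has $g_t\le\kappa\Delta$. By Lemma 2,

$$\sum_tg_t^2\le\kappa^2\Big(\frac34G+\frac N4\Delta^2\Big)=\kappa^2G.$$

This proves (4). By Cauchy–Schwarz, $\mathsf{Regret}(T)\le\kappa\min\{\Delta T,\sqrt{GT}\}\le\kappa\min\{\Delta T,B\}$. Lemma 1 supplies the probability. **Q.E.D.**

### B.2. Proof of Theorem 3

The count is trivial if $T\le N$. Otherwise, at most $N/4$ queries are stale. Every other query has $W_t\ge\Delta$, because $\Delta\le R$. By Lemma 2, there are at most $3N/4$ of these.

By (6), the query rounds contribute regret at most $2LN$. By (7), on $\mathcal E$ the remaining rounds contribute at most $\sum_tW_t\le B$. **Q.E.D.**

### B.3. Proof of Proposition 1

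We argue by induction on $t$. Suppose the LLM was followed in all earlier rounds, so that every implemented vector was $(1,0)$. For either arm, $V_{t,a}=\operatorname{diag}(\lambda+n_{t,a},\lambda)$, and (2) gives $\hat\theta_{t,a}=(m_a,0)$ for some $m_a$. The optimistic value of $((1,u),a)$ is

$$m_a+\rho_{t,a}\sqrt{\frac1{\lambda+n_{t,a}}+\frac{u^2}\lambda}.$$

This is strictly increasing in $|u|$. The proposal therefore has $|u|=1$, whichever arm it uses. Its width exceeds $2\rho_{t,a}/\sqrt\lambda\ge2\beta_\Theta=1\ge\Delta$. So LIBRA follows the LLM again and incurs regret $\eta$. **Q.E.D.**

### B.4. Proof of Proposition 2

Run the algorithm on $P_+$ and $P_-$ with the same noise and the same internal randomness. While $u=0$, the two runs receive identical observations. They therefore make identical decisions up to and including the first round $\tau$ with $u_\tau\ne0$.

If $\tau\le T$, then one of the two runs has $\mathsf{Regret}(\tau)=\eta\tau+\eta|u_\tau|>\eta\tau$. By the hypothesis and a union bound, $\mathbb P(\tau\le T)\le2\delta$. Otherwise $u=0$ throughout, and both runs have regret $\eta T$. **Q.E.D.**

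### B.5. Proof of Proposition 3

Each example has $K=2$ and $\delta<1/2$, and violates only the stated condition. In the first two, the context is the first coordinate vector $e_1$, no feature is mutable, $\beta_\Theta=\beta_{\mathcal X}=1$, and $T$ is large.

**Case 1: $c>1$.** Take $d=2$, $\mu(y)=4y$, $\sigma=0$ and $\lambda=16$, so that every radius equals 1. Let the two parameters be $e_1$ and $e_1/2$. An unplayed arm has optimistic value $1/4$. An arm played $n\ge1$ times has optimistic value at least

$$\frac n{2(n+4)}+\frac1{\sqrt{16+n}}>\frac14.$$

Indeed, the first term is at least $1/4$ for $n\ge4$, and the sum exceeds $1/10+1/5$ for $n\le3$. The first arm played is therefore played forever. For one of the two labelings of the arms, the regret is $2T$ with probability at least $1/2$.

**Case 2: $d=1$.** Take the identity link, $\sigma=1$, $\lambda=1/2$, $\theta_1^\star=1$ and $\theta_2^\star=0$. Let the noise be $\xi\sim\mathcal N(0,1)$ at the first play of arm 1, and zero otherwise. The optimistic value of arm 2 is always positive. After one play, that of arm 1 is negative if

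$$\xi<-1-\sqrt{3/2}\,\Big(\sqrt{\log(6/\delta)}+1/\sqrt2\Big).$$

This event has probability $\delta^{3/4+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$. On it, arm 1 is played at most once, and the regret is at least $T-1$.

**Case 3: $\rho_T<1$.** Take $P_\pm$ with $\eta=1/2$ and $\sigma=0$, and fix $T$. Then $\rho_T=\sqrt\lambda/2$, so $B\to0$ as $\lambda\to0$. The first proposal has $u=\pm1$. On one of the two instances, it has regret 1 with probability at least $1/2$. **Q.E.D.**
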